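# SAMPLE SIZES FOR THE VALUE OF A ROBUST CONVEX PROGRAM UNDER LIMITED INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust convex program in $\mathbb R^d$ is commonly approximated by keeping $n$ sampled constraints. We study how large $n$ must be, uniformly over programs and distributions, for the sampled optimal value to lie with probability at least $1-\beta$ between the chance-constrained value of level $\varepsilon$ and the robust value. The constraints are identically distributed but only $k$-wise independent. For $k=2$ the answer has exact order $d^2/(\varepsilon\beta)$, when $d\ge2$ and $\varepsilon,\beta$ are below absolute constants. For fixed $k\geq 2$ and $\beta$, for $\varepsilon\le1/2$ and for large $d$, it is $d^{1+\Theta(1/k)}/\varepsilon$. Independence of order $\log(d/\beta)$ gives the sample size of independent sampling up to a squared logarithm. The upper bounds come from inequalities for intersections of dependent random convex sets, and the lower bounds hold for linear programs.

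2020 *Mathematics Subject Classification.* 52A22, 60B20, 60D05, 90C15, 90C17.

*Key words and phrases.* Robust optimization, scenario approximation, random set, essential intersection, $k$-wise independence, radial isotropy.

## 1. Introduction

Let $\xi$ be a random parameter with distribution $\nu$, let $\Gamma(\xi)$ be a closed convex subset of $\mathbb R^d$, and let $h$ be a convex function. We are concerned with the robust program

$$\min h(x)\quad\text{subject to}\quad x\in\Gamma(\xi)\quad\text{for }\nu\text{-almost all }\xi. \tag{1.1}$$

Its feasible set is the *essential intersection* of $\Gamma$. In practice one draws scenarios $\xi_1,\dots,\xi_n$ and minimizes $h$ over $\Gamma(\xi_1)\cap\dots\cap\Gamma(\xi_n)$. Motivated by the dependence found in real data, Hess, Seri and Choirat [17] proved that this procedure converges along ergodic sequences, under compactness and uniqueness assumptions. They observed that pairwise independence is also enough [17, Remark 5.13]. Their theorems do not say how many scenarios are needed.

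A distribution-free measure of accuracy is obtained by comparison with chance constraints. Let $J_n$ be the value of the sampled program, and let $J(\varepsilon)$ be the infimum of $h$ over the points that violate the constraint with probability at most $\varepsilon$. Thus $J(0)$ is the value of (1.1). One wants

$$J(\varepsilon)\le J_n\le J(0)\qquad\text{with probability at least }1-\beta. \tag{1.2}$$

For independent scenarios and unique minimizers, the theory of Calafiore, Campi and Garatti [4, 5] gives (1.2) with $n$ of order $(d+\log(1/\beta))/\varepsilon$. The gap $J(0)-J(\varepsilon)$ can then be estimated under regularity assumptions [19]. That theory conditions on the $d$ scenarios that determine the minimizer. It gives no information when only groups of $k\le d$ scenarios are known to be independent.

Limited independence has been used in geometric sampling [14, 20] and in discrepancy theory [22], where the useful order of independence grows with the dimension or the VC exponent. There are also bounds for dependent data and classes of bounded VC dimension or Rademacher complexity [8, 18]. The violation sets of general convex constraints can have infinite VC dimension, even in the plane.

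We show that (1.2) holds, with polynomially many scenarios, under an order of independence that does not depend on $d$. Let $N_k(d,\varepsilon,\beta)$ be the least $n$ that ensures (1.2) for every program and every $k$-wise independent sample with marginal $\nu$. For $d\ge2$, $\varepsilon\le1/12$ and $\beta\le1/24$ we prove

$$\frac{d^2}{3072\,\varepsilon\beta}\le N_2(d,\varepsilon,\beta)\le\left\lceil\frac{4(d+1)^2}{\varepsilon\beta}\right\rceil .$$

For fixed $k\ge2$ and $\beta\in(0,1)$, all $\varepsilon\le1/2$ and all sufficiently large $d$, we prove

$$\frac{d^{\,1+1/(k+4)}}{4\varepsilon}\le N_k(d,\varepsilon,\beta)\le C(k,\beta)\,\frac{d^{\,1+19/k}}{\varepsilon}. \tag{1.3}$$

Finally, if $k\ge8+\log(d/\beta)$, then $O(d\log^2(2d/\beta)/\varepsilon)$ scenarios suffice. So the classical rate $1/\varepsilon$ survives under pairwise independence. No fixed order of independence restores linear growth in the dimension, whereas a logarithmic order nearly does. We need no compactness, smoothness, Slater condition or uniqueness. The results concern the optimal value. Unlike those of [4, 5], they do not bound the violation probability of the sampled minimizer.

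Section 2 collects notation and two lemmas. In Section 3 we use second moments alone to bound the probability that the sampled intersection meets a given convex set. Section 4 proves a separation theorem under higher-order independence. Section 5 contains the main result, Theorem 5.1, and the two constructions that give its lower bounds.

## 2. Definitions and preliminaries

Random variables are defined on a complete probability space $(\Omega,\mathcal A,\mathbb P)$. The scenario space $\Xi$ is Polish, with a Borel probability $\nu$. The map $\Gamma:\Xi\to2^{\mathbb R^d}$ has a Borel graph and nonempty closed convex values. The *violation probability* of $x\in\mathbb R^d$ is

$$V(x)=\nu\{\xi:x\notin\Gamma(\xi)\},$$

and the essential intersection is $\wedge(\Gamma)=\{x:V(x)=0\}$.

A *sample* is a sequence $\xi_1,\dots,\xi_n$ of random elements, each with law $\nu$. It is *$k$-wise independent* if every subfamily with at most $k$ members is independent. In that case a sum of bounded functions, each depending on at most $k$ members, has the same expectation as under full independence. We put

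$$\Pi_n=\bigcap_{i=1}^n\Gamma(\xi_i).$$

We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for the operator norm.

We use the measurable projection and selection theorems [7, Chapter III] in two ways. First, if $L$ is Borel, then $\{L\cap\Pi_n\ne\emptyset\}$ is an event, on which a point of $L\cap\Pi_n$ can be selected measurably. Second, for fixed $c$, the point $\pi_c(\xi)$ of $\Gamma(\xi)$ nearest to $c$ is a $\nu$-measurable function of $\xi$. It satisfies

$$\langle\pi_c(\xi)-c,\;x-\pi_c(\xi)\rangle\ge0\qquad x\in\Gamma(\xi). \tag{2.1}$$

Two facts on convex sets are needed. The barycenter of an integrable probability carried by a convex subset of $\mathbb R^d$ belongs to that subset. Every probability on $\mathbb R^d$ has a *centerpoint*, that is, a point such that all closed halfspaces containing it have mass at least $1/(d+1)$ [21].

The next lemma is the radial isotropy theorem of Tyler [24] and Forster [13], in the subspace form used in [11]. We prove it for general measures.

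**Lemma 2.1.** *Let $Z$ be a nonzero random vector in $\mathbb R^D$. There are a subspace $W$ of dimension $r\ge1$ with $\mathbb P(Z\in W)\ge r/D$, and an invertible linear map $T:W\to\mathbb R^r$, such that $U=TZ/|TZ|$ satisfies*

$$\mathbb E\,[UU^{\top}\mid Z\in W]=I/r.$$

*Proof.* Choose a nonzero subspace $W$ of least dimension $r$ subject to $\mathbb P(Z\in W)\ge r/D$. Identify it with $\mathbb R^r$, and let $\mu$ be the law of $Z/|Z|$ given $Z\in W$. By minimality, $\mu(W')<\dim W'/r$ for every nonzero proper subspace $W'$.

We claim that $\Psi(T)=\int\log|Tw|\,d\mu(w)$ attains its minimum on $\{|\det T|=1\}$. It is enough to show that $\Psi$ is coercive on positive definite matrices of determinant one. Consider a sequence $T_n$ of these, with eigenvalues $e^{t_{n,1}}\le\dots\le e^{t_{n,r}}$ and $t_{n,r}\to\infty$. Along a subsequence, $t_{n,j}/t_{n,r}\to\tau_j$ and the eigenvectors converge to an orthonormal basis. Here $\tau_r=1$ and $\sum\tau_j=0$.

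Let $W_j$ be the span of the first $j$ limit vectors. On $W_j\setminus W_{j-1}$ one has $\liminf t_{n,r}^{-1}\log|T_nw|\ge\tau_j$. The integrands are bounded below by $-r$, so Fatou's lemma gives

$$\liminf\frac{\Psi(T_n)}{t_{n,r}}\ge\tau_r-\sum_{j<r}(\tau_{j+1}-\tau_j)\mu(W_j)>\tau_r-\sum_{j<r}(\tau_{j+1}-\tau_j)\frac jr=0 .$$

This proves the claim. At a minimizer $T$, differentiate $\Psi(e^{tS}T)$ at $t=0$, for $S$ symmetric with zero trace. This gives $\mathbb E[\langle SU,U\rangle\mid Z\in W]=0$. The conditional second moment of $U$ is therefore a multiple of $I$, and its trace is one. □

**Lemma 2.2.** *Let $F_1,\dots,F_m$ be i.i.d. Euclidean vectors with $|F_i|\le1$ and $\mathbb E|F_i|^2\le v$. If $p$ is an integer with $1\le p\le mv$, then*

$$\mathbb E\Big|\sum_{i=1}^m(F_i-\mathbb EF_i)\Big|^{2p}\le(6pmv)^p.$$

*Proof.* Expand the power into products of $p$ inner products. A term in which some index occurs exactly once has mean zero. Any other term with $j$ distinct indices has mean at most $4^{p-j}v^j$, and there are at most $m^jp^{2p}/j!$ such terms. Since $j\le p\le mv$, the total is at most

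$$(4p^2)^p\sum_{j\le p}\Big(\frac{mv}p\Big)^j\frac{(p/4)^j}{j!}\le(4e^{1/4}pmv)^p.\qquad\square$$

## 3. An intersection inequality

By Chebyshev's inequality, a fixed point $x$ with $V(x)\ge\varepsilon$ survives $n$ pairwise independent constraints with probability at most $1/(n\varepsilon)$. We show that a whole convex set of such points costs only a factor of order $d^2$.

### 3.1. Statement of the inequality

Consider the following condition on the sample.

(**V**) For every bounded Borel function $f:\Xi\to\mathbb R$,

$$\mathbb E\Big(\frac1n\sum_{i=1}^nf(\xi_i)-\int f\,d\nu\Big)^2\le\kappa\int f^2\,d\nu .$$

Summing over coordinates extends it to vector-valued functions.

**Theorem 3.1.** *Assume* (**V**). *If $L\subseteq\mathbb R^d$ is a convex Borel set and $V\ge\varepsilon>0$ on $L$, then*

$$\mathbb P(L\cap\Pi_n\ne\emptyset)\le\frac{4(d+1)^2\kappa}{\varepsilon}.$$

### 3.2. Examples

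**Example 3.2.** A pairwise independent sample satisfies (**V**) with $\kappa=1/n$. For instance, take $\xi_i=v+iu$, where $u,v$ are independent and uniform on a torus. This sequence is stationary, and two consecutive terms determine all the others.

**Example 3.3.** For a stationary sequence, let $\rho_j$ be the supremum of the correlations between functions of $\xi_1$ and functions of $\xi_{1+j}$. Expanding the variance gives (**V**) with $\kappa=(1+2\sum_{1\le j<n}\rho_j)/n$. If the $\rho_j$ are summable, the bound is again of order $1/n$. Only two-dimensional marginals are involved.

**Remark 3.4.** Convexity of the values of $\Gamma$ is needed even under independence. Let $\Gamma$ be a uniformly random nonempty subset of $\{1,\dots,M\}\subset\mathbb R$, with $M\ge2$. Then $V\ge1/3$ everywhere. Yet, for fixed $n$, the probability that $\Pi_n\ne\emptyset$ tends to one as $M\to\infty$.

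### 3.3. Proof of Theorem 3.1

Let $A=\{L\cap\Pi_n\ne\emptyset\}$, which we may suppose has positive probability. Select $Y\in L\cap\Pi_n$ on $A$.

*Step 1. A central point.* Apply Lemma 2.1 to $(Y,1)\in\mathbb R^{d+1}$, conditionally on $A$. We obtain $W$, $r$, $T$ and the event $A'=A\cap\{(Y,1)\in W\}$, whose probability $p$ satisfies

$$p\ge\frac r{d+1}\,\mathbb P(A). \tag{3.1}$$

On $A'$ put $U=T(Y,1)/|T(Y,1)|$, and let $\bar u=\mathbb E[U\mid A']$. Then $\bar u$ is a positive multiple of $T(c,1)$, where $c$ is the barycenter of $Y$ on $A'$ with weight $1/|T(Y,1)|$. Hence $c\in L$ and $v:=V(c)\ge\varepsilon$.

*Step 2. A quadratic test.* Suppose $c\notin\Gamma(\xi)$. The affine function of $x$ in (2.1) is nonnegative on $\Gamma(\xi)$ and negative at $c$. Regard it as a linear form in $(x,1)$, restrict it to $W$, transport it by $T$, and normalize. This yields a unit vector $a(\xi)\in\mathbb R^r$ with

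$$\langle a(\xi),\bar u\rangle<0,\qquad\langle a(\xi),T(x,1)\rangle\ge0\quad\text{if }x\in\Gamma(\xi),\ (x,1)\in W.$$

Set $a(\xi)=0$ when $c\in\Gamma(\xi)$. In $\mathbb R^r\times\mathbb R^{r\times r}$ define

$$F(\xi)=\big(a(\xi),\,-a(\xi)a(\xi)^\top\big),\qquad G=\big(U-\bar u,\;UU^\top\big).$$

On $A'$ the numbers $t_i=\langle a(\xi_i),U\rangle$ lie in $[0,1]$. Consequently

$$\langle F(\xi_i),G\rangle=t_i-t_i^2-\langle a(\xi_i),\bar u\rangle\ge0. \tag{3.2}$$

*Step 3. Conclusion.* Put $\bar F=\int F\,d\nu$ and $\hat F=\frac1n\sum F(\xi_i)$. Since $\mathbb E[G\mid A']=(0,I/r)$, we have $\mathbb E[\langle\bar F,G\rangle\mid A']=-v/r$. Moreover $\int|F|^2d\nu=2v$ and $\mathbb E[|G|^2\mid A']\le2$. By (3.2), the Cauchy–Schwarz inequality and (**V**),

$$\frac{pv}r\le\mathbb E\big[1_{A'}\langle\hat F-\bar F,G\rangle\big]\le\sqrt{2\kappa v}\,\sqrt{2p}.$$

Thus $p\le4r^2\kappa/v$, and (3.1) finishes the proof. □

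**Remark 3.5.** Two earlier arguments are close to this one. Tancer [23] combined the expansion of finite projective planes with Pach's selection lemma to find a point in many convex sets, with constants inherited from that lemma. Forster [13] used radial isotropy to bound the dimension of an arrangement of halfspaces in terms of a spectral norm. Here the isotropic position is applied to the law of the surviving point, and (3.2) deals with arbitrary convex sets.

## 4. A separation theorem

With more independence, a point that is often violated can be separated from $\Pi_n$ by one hyperplane, chosen before the sample is drawn.

### 4.1. Statement of the results

In this section $s\ge2$ is an integer and $C_0$ is an absolute constant.

**Theorem 4.1.** *Let $V(c)\ge\varepsilon>0$. There is a vector $b\in\mathbb R^d$, depending only on $\Gamma$, $\nu$ and $c$, such that every $4s$-wise independent sample satisfies*

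$$\mathbb P\big(\langle b,x-c\rangle\le0\text{ for some }x\in\Pi_n\big)\le d^2\Big(\frac{C_0s^2d}{n\varepsilon}\Big)^{s-1}.$$

The value $b=0$ is allowed. The event is then $\{\Pi_n\ne\emptyset\}$.

**Theorem 4.2.** *Let the sample be $4s$-wise independent. If $L\subseteq\mathbb R^d$ is a convex Borel set and $V\ge\varepsilon>0$ on $L$, then*

$$\mathbb P(L\cap\Pi_n\ne\emptyset)\le4d^3\Big(\frac{C_0s^2d}{n\varepsilon}\Big)^{s-1}.$$

Both rest on the following lemma. For related estimates under full independence, see [16].

**Lemma 4.3.** *Let $z_1,\dots,z_n\in\mathbb R^r$ be identically distributed and $4s$-wise independent, with $\mathbb Ez_iz_i^\top=I$ and $|z_i|^2\le K$. Except on an event of probability at most $r^2(C_0s^2K/n)^{s-1}$, the mean $\bar z=\mathbb Ez_1$ is a linear combination, with strictly positive coefficients, of a nonempty family of nonzero $z_i$.*

### 4.2. Proof of Lemma 4.3

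We let each block of the sample correct the error left by the preceding block, as in the golfing scheme of Gross [15]. Arranging the blocks in a cycle makes the representation exact and keeps the weights positive.

We may assume $n\ge192s^2K$, since otherwise the bound is trivial for $C_0\ge192$. Put $m=\lfloor n/s\rfloor$ and $\eta=K/m$. As $K\ge r\ge1$, we have $m\ge n/(2s)$ and

$$96s\eta\le192s^2K/n\le1.$$

Choose disjoint sets $I_j$ of $m$ indices, for $j\in\mathbb Z/s\mathbb Z$, and define

$$e_j=\frac1m\sum_{i\in I_j}z_i-\bar z,\qquad\Delta_j=I-\frac1m\sum_{i\in I_j}z_iz_i^\top .$$

For $1\le l\le s$ let

$$Y_{j,l}=\Delta_j\Delta_{j-1}\cdots\Delta_{j-l+2}\,e_{j-l+1},\qquad M_j=\Delta_j\Delta_{j-1}\cdots\Delta_{j-s+1}.$$

Thus $Y_{j,l}$ has $l$ factors, and $Y_{j,1}=e_j$. Let $u_1,\dots,u_r$ be an orthonormal basis. Consider the following requirements, for all $j$.

(a) $|\langle w,Y_{j,l}\rangle|\le4^{-l}$ whenever $l\le s-1$ and $w$ is one of the vectors $z_i$ with $i\in I_{j+1}$, or one of $\sqrt Ku_1,\dots,\sqrt Ku_r$.

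(b) $\sqrt K\,|Y_{j,s}|\le1/3$.

(c) $\|M_j\|\le1/(3\sqrt r)$.

*Step 1. These requirements give the representation.* By (c), the cyclic system $y_j=e_j+\Delta_jy_{j-1}$ has a solution, and

$$y_j=\sum_{l=1}^sY_{j,l}+M_jy_j. \tag{4.1}$$

By (a) for the basis vectors and by (b), $\sqrt K\,|\sum_lY_{j,l}|\le\frac23\sqrt r$. Hence (c) gives $\sqrt K|y_j|\le\sqrt r$ and $\sqrt K|M_jy_j|\le1/3$. For $i\in I_{j+1}$, (4.1) now yields

$$|\langle z_i,y_j\rangle|\le\sum_{l<s}4^{-l}+\frac13+\frac13<1 .$$

The weights $\lambda_i=1-\langle z_i,y_{j-1}\rangle$, $i\in I_j$, are therefore positive. They satisfy

$$\frac1m\sum_{i\in I_j}\lambda_iz_i=\bar z+e_j-(I-\Delta_j)y_{j-1}=\bar z+y_j-y_{j-1}.$$

The sum over $j$ equals $s\bar z$. The vectors used are not all zero, because $M_j\ne I$.

*Step 2. Moment estimates.* Suppose for the moment that the $z_i$ are fully independent. Let $w\ne0$ be fixed and $1\le p\le s$. Apply Lemma 2.2, with $v=1/K$, to $z_i\langle z_i,w\rangle/(K|w|)$ and to $\langle z_i,w\rangle/(\sqrt K|w|)$. We get

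$$\mathbb E|\Delta_jw|^{2p}\le(6s\eta)^p|w|^{2p},\qquad\mathbb E\langle w,e_j\rangle^{2p}\le(6s\eta)^p(|w|^2/K)^p.$$

The matrices $\Delta_j$ are symmetric. Moving them to the left side of the inner product and conditioning one block at a time gives, for $|w|^2\le K$,

$$\mathbb E\langle w,Y_{j,l}\rangle^{2p}\le(6s\eta)^{pl}\,|w|^2/K. \tag{4.2}$$

If $l\le s-1$, then $Y_{j,l}$ does not involve $I_{j+1}$. So (4.2) also holds for $w=z_i$, $i\in I_{j+1}$, with $|w|^2$ replaced by its mean $r$. In the same way, $\mathbb E|\Delta_jw|^2\le\eta|w|^2$ and $\mathbb E|e_j|^2\le r/m$ give

$$K\,\mathbb E|Y_{j,s}|^2\le r\eta^s,\qquad\mathbb E|M_j|^2\le r\eta^s. \tag{4.3}$$

For $l\le s-1$ choose $p=\lceil s/l\rceil$, so that $s\le pl\le2s-2$. After expansion, each term in (4.2) involves at most $2pl+1\le4s$ vectors, and each term in (4.3) at most $2s$. These estimates therefore hold under $4s$-wise independence.

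*Step 3. The exceptional probability.* By Markov's inequality, (a) fails with probability at most

$$s^2\Big(\frac{mr}K+r\Big)(96s\eta)^s\le192s^3r\,(96s\eta)^{s-1}.$$

One of (b) and (c) fails with probability at most $18sr^2\eta^s\le r^2(96s\eta)^{s-1}$. Since $193s^3\le1544^{s-1}$, the lemma holds with $C_0=192\cdot1544$. □

### 4.3. Proofs of the theorems

*Proof of Theorem 4.1.* Put $a(\xi)=\pi_c(\xi)-c$. This vector is nonzero with probability $V(c)$. When it is nonzero, (2.1) gives $\langle a(\xi),x-c\rangle>0$ on $\Gamma(\xi)$.

Apply Lemma 2.1 to $a$, given $a\ne0$. The set $B=\{\xi:a(\xi)\in W\setminus\{0\}\}$ has measure $\nu(B)\ge\varepsilon r/d$. Define

$$z(\xi)=\sqrt{\frac r{\nu(B)}}\;\frac{Ta(\xi)}{|Ta(\xi)|}\quad\text{on }B,\qquad z(\xi)=0\quad\text{elsewhere}.$$

The vectors $z(\xi_i)$ satisfy the assumptions of Lemma 4.3 with $K=d/\varepsilon$. Let $b=T^{-1}\int z\,d\nu$. Outside the exceptional event, $b$ is a positive combination of a nonempty family of nonzero $a(\xi_i)$. Hence $\langle b,x-c\rangle>0$ on $\Pi_n$. □

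*Proof of Theorem 4.2.* Let $A$ and $Y$ be as in Section 3.3. Choose a compact set $L_0\subseteq L$ such that $A_0=A\cap\{Y\in L_0\}$ has probability at least $\mathbb P(A)/2$. Let $c$ be a centerpoint of the law of $Y$ given $A_0$. It lies in the compact convex hull of $L_0$, hence in $L$, so $V(c)\ge\varepsilon$. With $b$ from Theorem 4.1,

$$\frac{\mathbb P(A)}{2(d+1)}\le\mathbb P\big(A_0\cap\{\langle b,Y-c\rangle\le0\}\big)\le d^2\Big(\frac{C_0s^2d}{n\varepsilon}\Big)^{s-1}.\qquad\square$$

## 5. Robust stochastic optimization

We now apply these inequalities to sampled programs and prove the lower bounds.

### 5.1. Mathematical formulation

Let $h:\mathbb R^d\to\overline{\mathbb R}$ be a Borel function with convex sublevel sets. Deterministic convex constraints are included through the value $+\infty$. With $\inf\emptyset=+\infty$, put

$$J_n=\inf_{x\in\Pi_n}h(x),\qquad J(\varepsilon)=\inf\{h(x):V(x)\le\varepsilon\}.$$

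A fixed minimizing sequence in $\wedge(\Gamma)$ lies in $\Pi_n$ almost surely, so $J_n\le J(0)$ almost surely.

For $\varepsilon,\beta\in(0,1)$, define $N_k(d,\varepsilon,\beta)$ as the least $n$ such that

$$\mathbb P\big(J_n<J(\varepsilon)\big)\le\beta$$

for all $\Xi,\nu,\Gamma,h$ in dimension $d$ and all $k$-wise independent samples of size $n$. Since $J_n$ is nondecreasing, the inequality then holds for every larger $n$. Clearly $N_k$ is nonincreasing in $k$.

### 5.2. Approximation results

**Theorem 5.1.** *The following statements hold, with an absolute constant $C$.*

(i) *One has $N_2(d,\varepsilon,\beta)\le\lceil4(d+1)^2/(\varepsilon\beta)\rceil$. If $d\ge2$, $\varepsilon\le1/12$ and $\beta\le1/24$, then*

$$N_2(d,\varepsilon,\beta)\ge\frac{d^2}{3072\,\varepsilon\beta}.$$

(ii) *For $k\ge8$,*

$$N_k(d,\varepsilon,\beta)\le\frac{Ck^2d}{\varepsilon}\Big(\frac{d^3}\beta\Big)^{4/(k-7)}.$$

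*For $k\ge8+\log(d/\beta)$, one has $N_k(d,\varepsilon,\beta)\le Cd\log^2(2d/\beta)/\varepsilon$.*

(iii) *For every $k\ge2$ and $\beta\in(0,1)$ there is $d_0(k,\beta)$ such that, for $d\ge d_0$ and $\varepsilon\le1/2$,*

$$N_k(d,\varepsilon,\beta)\ge\frac{d^{\,1+1/(k+4)}}{4\varepsilon}.$$

The upper bound in (1.3) follows from (i) for $k\le19$ and from (ii) for $k\ge19$.

*Proof of the upper bounds.* The set $L=\{h<J(\varepsilon)\}$ is convex and Borel, and $V>\varepsilon$ on it. The event $\{J_n<J(\varepsilon)\}$ equals $\{L\cap\Pi_n\ne\emptyset\}$. For (i), apply Theorem 3.1 with $\kappa=1/n$. For (ii), apply Theorem 4.2 with $s=\lfloor k/4\rfloor$, noting that $s-1\ge(k-7)/4$. The last assertion of (ii) follows by taking $k=8+\lceil\log(d/\beta)\rceil$ and using monotonicity in $k$. □

The next result gives rates, in finite dimension, for the pairwise independent setting of [17, Remark 5.13].

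**Corollary 5.2.** *Let $(\xi_i)_{i\ge1}$ be pairwise independent with common law $\nu$, and put $\varepsilon_n=(\log n)^2/n$. Almost surely, $J(\varepsilon_n)\le J_n\le J(0)$ for all large $n$.*

*Suppose in addition that $h$ is proper, lower semicontinuous and $\sigma$-strongly convex, and that $J(0)<\infty$. Then the sampled minimizer $\bar x_n$ and the robust minimizer $\bar x$ almost surely satisfy, for all large $n$,*

$$|\bar x_n-\bar x|^2\le\frac2\sigma\big(J(0)-J(\varepsilon_n)\big).$$

*Proof.* Apply Theorem 3.1 with sample size $2^j$ and level $(\log2^j)^2/2^{j+1}$. The failure probabilities are $O(j^{-2})$. The Borel–Cantelli lemma and monotonicity give the first claim. For the second, $\bar x\in\Pi_n$ almost surely, so $h(\bar x)-h(\bar x_n)\ge\frac\sigma2|\bar x_n-\bar x|^2$. □

Both lower bounds use the linear program

$$\min x_1\quad\text{over }[-1,1]^d,\qquad\Gamma(a)=\{x:\langle a,x\rangle=0\}, \tag{5.1}$$

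where the scenario determines a vector $a\in\mathbb R^d$, possibly zero. If $V(x)>\varepsilon$ whenever $x_1\ne0$, then $J(\varepsilon)=0$. If the sampled vectors are all orthogonal to some $x$ with $x_1\ne0$, then $J_n<0$.

### 5.3. The case of pairwise independent sequences

We prove the lower bound in Theorem 5.1 (i). The algebraic facts in Step 1 are known properties of the Gold function $t^3$ (see [6]), which we verify for completeness.

*Step 1. A system of hyperplanes.* Let $q$ be an odd power of $2$ with $d/4<q\le d$. Write $\chi(t)=(-1)^{\operatorname{tr}t}$ on $\mathbb F_q$. For $u=(u_1,u_2)\in\mathbb F_q^2$, define

$$a_u=\big(\chi(u_1t^3+u_2t)\big)_{t\in\mathbb F_q}\in\mathbb R^q\subseteq\mathbb R^d,$$

with the coordinate $t=0$ placed first.

If $t_1+\dots+t_4=0$, then $t_1^3+\dots+t_4^3=(t_1+t_2)(t_1+t_3)(t_2+t_3)$. Both sums vanish only when the $t_i$ are equal in pairs. Hence, for uniform $u$ and $x\in\mathbb R^q$,

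$$\mathbb E\langle a_u,x\rangle^2=|x|^2,\qquad\mathbb E\langle a_u,x\rangle^4\le3|x|^4 .$$

By the Cauchy–Schwarz inequality, if $x_1\ne0$, then $\langle a_u,x\rangle\ne0$ for at least a third of the $u$.

Cubing is a bijection of $\mathbb F_q$, and $\chi(1)=-1$. Define a permutation $\gamma$ of $\mathbb F_q$ by $\gamma(0)=0$ and $t\gamma(t)^3=1$ for $t\ne0$. Put $H(u)=\chi(u_2\gamma(u_1))$ and $S(u)=\sum_t\chi(u_1t^3+u_2t)$. For $u_1\ne0$,

$$S(u)^2=\sum_{y}\chi(u_1y^3+u_2y)\sum_t\chi\big((u_1y+u_1^2y^4)t^2\big)=q\,(1-H(u)),$$

since only $y=0$ and $y=\gamma(u_1)$ contribute. Also $S(0,u_2)=0$ for $u_2\ne0$. As $\langle a_u,a_{u'}\rangle=S(u+u')$, we obtain

$$u\ne u',\quad H(u+u')=1\quad\Longrightarrow\quad\langle a_u,a_{u'}\rangle=0. \tag{5.2}$$

Let $M=q^2$. The symmetric matrix $\mathsf H=(H(u+u'))_{u,u'}$ has diagonal entries $1$. Summing first over $u_2$ and using the injectivity of $\gamma$ shows that its row sums are $q$ and that $\mathsf H^2=MI$.

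*Step 2. The sample.* Put

$$\ell=\Big\lfloor\frac1{24\beta}\Big\rfloor,\qquad n=\Big\lfloor\frac{M\ell}{4\varepsilon}\Big\rfloor,\qquad\theta=\frac{M\ell}n\in[4\varepsilon,1/3].$$

Each scenario $u$ has probability $\ell/n$ and carries the vector $a_u$. One further scenario, of probability $1-\theta$, carries the zero vector. Then $V(x)\ge\theta/3>\varepsilon$ when $x_1\ne0$.

Set

$$w_1=\frac{(1-\theta)M}{\ell(M+2)},\qquad w_2=\frac{\theta(M-1)}{\ell M},$$

so that $w_1+w_2\le1$. Define a random vector $\zeta\in\mathbb Z^M$ as follows. With probabilities $w_1/4$, $w_1/4$ and $w_1/2$, it is a uniformly chosen column of $\mathsf H-2I$, of $\mathsf H+2I$ and of $-\mathsf H$, respectively. With probability $w_2$ it is a uniform vector of signs with sum zero. Otherwise it is zero. Then $\mathbb E\zeta=0$ and

$$\mathbb E\zeta\zeta^\top=w_1\frac{M+2}MI+w_2\frac M{M-1}\Big(I-\frac{\mathbf 1\mathbf 1^\top}M\Big)=\frac I\ell-\frac{\mathbf 1\mathbf 1^\top}n .$$

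Take $\ell(1+\zeta_u)\ge0$ copies of each scenario $u$. Their total number is at most $\ell(M+q+2)\le2M\ell\le n$. Complete the list with the zero scenario and permute it uniformly at random.

The counts have the same means and covariances as in an i.i.d. sample. For an exchangeable sample, these moments determine the law of each pair. The sample is therefore pairwise independent, with the required marginal.

*Step 3. Conclusion.* Suppose $\zeta$ is column $u'$ of $\mathsf H-2I$. By (5.2), every sampled vector is orthogonal to $a_{u'}$, whose first coordinate is $1$. Thus

$$\mathbb P(J_n<J(\varepsilon))\ge\frac{w_1}4\ge\frac1{12\ell}>\beta .$$

It follows that $N_2\ge M\ell/(4\varepsilon)$. Finally, $M\ge d^2/16$ and $\ell\ge1/(48\beta)$. □

### 5.4. The case of k-wise independent sequences

Theorem 5.1 (iii) rests on the following result.

**Proposition 5.3.** *Fix $k\ge2$, and put $\alpha=1/(k+4)$ and $n=\lceil d^{1+\alpha}\rceil$. There are $k$-wise independent standard Gaussian vectors $g_1,\dots,g_n\in\mathbb R^d$ which, with probability tending to one as $d\to\infty$, are all orthogonal to a vector with nonzero first coordinate.*

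*Proof of Theorem 5.1* (iii). Continue the sequence of Proposition 5.3 with independent Gaussian vectors. Among $n'=\lfloor n/(4\varepsilon)\rfloor$ positions, mark each with probability $2\varepsilon$, independently of everything else. Place $g_1,g_2,\dots$ in the marked positions and zero in the others.

This sample is $k$-wise independent. In (5.1) it gives $V(x)=2\varepsilon$ for $x\ne0$. By Chebyshev's inequality, at most $n$ positions are marked with probability at least $1-2/n$. Hence $\mathbb P(J_{n'}<J(\varepsilon))\to1$, uniformly in $\varepsilon\le1/2$. So $N_k>n'$ for large $d$. □

*Proof of Proposition 5.3.* We move one singular value of a Gaussian matrix to zero and adjust the others so that the change is almost invisible in any $k+2$ rows. We then make the independence exact. Hiding a vector in a spectrum is in the spirit of quiet planting [3]. The last step adapts the correction method of [1] to continuous variables.

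Constants in this proof may depend on $k$, and $d$ is large. Let $P$ be the law of $n$ independent standard Gaussian vectors, regarded as the rows of a matrix $G$. For $x\in[-1,\infty)^d$, let $Q^x$ be the law of

$$\sqrt n\;O\,\operatorname{diag}(1+x)^{1/2}\,O',$$

where $O$ is a uniform $n\times d$ matrix with orthonormal columns and $O'$ is an independent Haar orthogonal matrix. Then $P$ is the mixture of the $Q^x$ over the spectrum $x$ of $G^\top G/n-I$. Write $p_j(x)=\sum_ix_i^j$.

*Step 1. Changing the spectrum.* Call $x$ *admissible* if $\max|x_i|\le3\sqrt{d/n}$, $|p_1(x)|\le1$, and there is $x'$ with

$$x'_1=-1,\qquad\max_{i\ge2}|x'_i|\le4\sqrt{d/n},\qquad p_j(x')=p_j(x)\quad(1\le j\le2k+7).$$

The set of such pairs $(x,x')$ is compact, so $x'$ can be chosen as a Borel function of $x$. We show that $x$ is admissible with probability $1-o(1)$.

The singular values of $G$ lie within $\sqrt d+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ [10]. Also $p_1(x)$ has mean zero and variance $2d/n$. This gives the first two conditions.

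Put $y=x\sqrt{n/d}$. Since $d\to\infty$ and $d/n\to0$, the empirical law of the $y_i$ converges in probability to the semicircle law on $[-2,2]$ [2]. Set $y'_1=-\sqrt{n/d}$ and

$$y'_i=y_i+\sum_{l=0}^{2k+6}t_ly_i^l\qquad i\ge2 .$$

The map $t\mapsto\big(\frac1{jd}\sum_{i\ge2}(y_i')^j\big)_{j\le2k+7}$ has uniformly bounded second derivatives near $0$. Its derivative at $0$ converges to a Hankel moment matrix of the semicircle law, which is positive definite. The changes required in its coordinates are $(y_1^j-(y_1')^j)/(jd)$. These tend to zero, because $\alpha(2k+7)/2<1$. The inverse function theorem provides a solution $t=o(1)$, and $x'=y'\sqrt{d/n}$ has the required properties.

For either $z=x$ or $z=x'$, and each fixed $j$, we have

$$|p_j(z)|\le d^{j/2},\qquad\text{and}\qquad p_j(z)=O(1)\ \text{ if }j\ge2k+8. \tag{5.3}$$

Let $\widetilde P$ be the mixture obtained from $P$ by replacing $Q^x$ with $Q^{x'}$ for admissible $x$. Under $Q^{x'}$ the matrix annihilates a uniformly distributed unit vector. So the event in the proposition has $\widetilde P$-probability $1-o(1)$.

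*Step 2. Comparing marginals.* For $S\subseteq\{1,\dots,n\}$, call $g_S=(g_i)_{i\in S}$ *regular* if

$$|\langle g_i,g_j\rangle-d\,\delta_{ij}|\le\sqrt d\log d\qquad i,j\in S.$$

For a signed measure $R$, let $R_S$ denote the density of its $S$-marginal with respect to that of $P$, when it exists. Put $D=4(k+4)(k+5)$. We claim that, for $|S|\le k+2$, the density $\widetilde P_S$ exists and

$$|\widetilde P_S-1|\le\delta_1=O(d^{-k-4}\log^Dd)\quad\text{on regular tuples.} \tag{5.4}$$

Let $r=|S|\ge1$ and $z\in\{x,x'\}$, with $x$ admissible. Let $X^0$ consist of the rows of $\sqrt n\,O$ indexed by $S$. By [12, Chapter 7], its Lebesgue density $f_0(X)$ is proportional to $\det(I-B)^\mu$ on $\{B\prec I\}$, where

$$B=XX^\top/n,\qquad\mu=(n-d-r-1)/2 .$$

Write $X^0=A\Theta$, with $A$ positive definite and $\Theta$ an independent uniform $r\times d$ matrix with orthonormal rows. Under $Q^z$, the Gram matrix of $g_S$ has the law of $A(I+Y)A$, where $Y=\Theta\operatorname{diag}(z)\Theta^\top$.

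This matrix has the same spectrum as $(I+Y)^{1/2}A^2(I+Y)^{1/2}$. Both laws are invariant under orthogonal conjugation, so they coincide. A law invariant under rotations of $\mathbb R^d$ is determined by the law of its Gram matrix. Hence $g_S$ is distributed as $(I+Y)^{1/2}X^0$, with $Y$ now taken independent of $X^0$. The matrix $I+Y$ is almost surely invertible, and the Lebesgue density of $g_S$ is $f_0(X)\,\mathbb E\,\Phi(Y)$ at every $X$ with $B\prec I$, where

$$\Phi(Y)=\det(I+Y)^{-d/2-\mu}\det(I+HY)^\mu\,1_{\{I+Y\succ B\}},\qquad H=(I-B)^{-1}.$$

Fix a regular $X$. The eigenvalues $b_j$ of $B$ are $t_*(1+O(\log d/\sqrt d))$, where $t_*=d/(d+2\mu)$. We need four estimates.

(a) *The density $f_0(X)$ is at most twice the Gaussian density.* Up to an additive constant, the logarithm of their ratio is $\sum_j(\mu\log(1-b_j)+nb_j/2)$. Each summand has derivative $O(1)$ at $d/n$ and second derivative $O(n)$. The logarithm therefore varies by $o(1)$ on the regular set. That set has Gaussian measure $1-o(1)$, and $f_0$ has integral one, which proves the assertion.

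(b) *One has $\sup\Phi\le\exp(O(\log^2d))$.* Indeed $\Phi=\prod_j\psi(b'_j)/\psi(b_j)$ on its support, where $\psi(t)=t^{d/2}(1-t)^\mu$ and the $b'_j$ are the eigenvalues of $(I+Y)^{-1}B$. The function $\psi$ is maximal at $t_*$, and $(\log\psi)''=O(d/t_*^2)$ between $t_*$ and $b_j$.

(c) *With $\varrho=1/(\sqrt d\log d)$, the function $\Phi$ extends holomorphically, with a uniform bound, to complex symmetric $Y$ with $\|Y\|\le\varrho$.* To see this, write

$$\log\Phi(Y)=\sum_{l\ge1}\frac{(-1)^{l-1}}l\Big(\mu\operatorname{tr}\big((HY)^l\big)-\big(\mu+\tfrac d2\big)\operatorname{tr}(Y^l)\Big).$$

Since $\mu(H-I)=\frac d2I+O(\sqrt d\log d)$, the first term is $O(\|Y\|/\varrho)$. Since $\|H-I\|=O(d/n)$, the term of order $l\ge2$ is $O(d(2\|Y\|)^l)$, uniformly in $l$.

(d) *One has $\|Y\|\le d^{-1/2-\alpha/4}$, except with probability $O(\exp(-cd^{\alpha/2}))$.* By polarization it suffices to bound finitely many variables of the form $\sum z_i\theta_i^2$, with $\theta$ uniform on the unit sphere. The sum over $i\ge2$ has mean $O(1/d)$ and Lipschitz constant $O(\sqrt{d/n})$. By concentration on the sphere, it deviates from its mean by more than $t$ with probability at most $2e^{-cnt^2}$. For the first term, $\mathbb P(\theta_1^2>t)\le2e^{-cdt}$.

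Let $\Phi_D$ be the Taylor polynomial of $\Phi$ of degree less than $D$. By (c) and Cauchy's estimates, its coefficients of degree $l$ are $O(\varrho^{-l})$. On the event in (d), the remainder is $O((d^{-\alpha/4}\log d)^D)$. On the complement we use (b) and $\|Y\|\le1$. Altogether,

$$\mathbb E|\Phi(Y)-\Phi_D(Y)|=O(d^{-k-4}).$$

It remains to compare $\mathbb E\Phi_D(Y)$ for $x$ and $x'$. The orthogonal Weingarten formula [9] states that, for a Haar orthogonal $d\times d$ matrix $O'$,

$$\mathbb E\prod_{t=1}^{2l}O'_{i_tj_t}=\sum_{\pi,\pi'}\delta_\pi(i)\,\delta_{\pi'}(j)\operatorname{Wg}(\pi,\pi').$$

Here $\pi,\pi'$ range over pairings of $\{1,\dots,2l\}$, the factor $\delta_\pi(i)$ indicates that $i$ is constant on the pairs of $\pi$, and $\operatorname{Wg}=O(d^{-l})$ for fixed $l$. Consequently the mean of a monomial of degree $l$ in $Y$ is a combination of the products $p_{j_1}(z)\cdots p_{j_m}(z)$ with $j_1+\dots+j_m=l$. Its coefficients are $O(d^{-l})$ and do not depend on $z$.

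Products with all $j_t\le2k+7$ agree for $x$ and $x'$. By (5.3), the others are $O(d^{l/2-k-4})$. The terms of degree $l$ thus differ by

$$O(\varrho^{-l}d^{-l}d^{l/2-k-4})=O(d^{-k-4}\log^ld).$$

Using (a) and integrating over $x$ proves (5.4).

*Step 3. Exact independence.* Let $\mathcal G$ be the set of regular $n$-tuples. Gaussian and Bernstein tail bounds give, for every regular $g_S$,

$$P(\mathcal G^c\mid g_S)\le\delta_0=O(n^2e^{-c\log^2d}).$$

Write $\|R\|_k=\max_{|S|\le k}\|R_S\|_\infty$, and put $R^0=1_{\mathcal G}(\widetilde P-P)$. Its marginals vanish at irregular tuples.

Let $g_S$ be regular with $|S|\le k$, and let $S'=S\cup\{i,j\}$. By (5.4), the restriction of $\widetilde P$ to $\{g_{S'}\text{ irregular}\}$ has $S$-marginal density at most

$$(1+\delta_1)-(1-\delta_1)(1-\delta_0)\le2\delta_1+\delta_0 .$$

A union bound over $i,j$ gives $\|R^0\|_k=O(n^2(\delta_0+\delta_1))$. The case $S=\emptyset$ also gives $\widetilde P(\mathcal G)\to1$.

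For a signed measure $R$ carried by $\mathcal G$, with $\|R\|_k<\infty$, define

$$\Lambda R=\sum_{|S|\le k}\ \sum_{S'\subseteq S}(-1)^{|S\setminus S'|}R_{S'}(g_{S'}).$$

Each inner sum integrates to zero in every variable indexed by $S$. Hence $\mathbb E_P[\Lambda R\mid g_S]=R_S$ for $|S|\le k$. Also $\|\Lambda R\|_\infty=O(n^k)\|R\|_k$.

The measure $R'=R-1_{\mathcal G}(\Lambda R)P$ is again carried by $\mathcal G$. Its marginals vanish at irregular tuples and equal $\mathbb E_P[1_{\mathcal G^c}\Lambda R\mid g_S]$ at regular ones. Therefore

$$\|R'\|_k\le O(n^k)\,\delta_0\|R\|_k\le\tfrac12\|R\|_k .$$

Iterate this operation from $R^0$, and let $\varphi$ be the sum of the successive functions $\Lambda R$. Then $1_{\mathcal G}\varphi P$ and $R^0$ have the same marginals of order at most $k$. Since $n^{k+2}=O(d^{k+3})$,

$$\tau:=\|\varphi\|_\infty=O\big(n^{k+2}(\delta_0+\delta_1)\big)\to0 .$$

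Finally, put

$$\widehat P=\frac{1_{\mathcal G}}{1+\tau}\,\widetilde P+\Big(1-\frac{1_{\mathcal G}(1+\varphi)}{1+\tau}\Big)P .$$

Both terms are nonnegative measures, and $\widehat P-P=(R^0-1_{\mathcal G}\varphi P)/(1+\tau)$. So $\widehat P$ is a probability with the same marginals of order at most $k$ as $P$. Its first term gives mass $1-o(1)$ to the required event. □

**Remark 5.4.** In the same program with fully independent scenarios, fewer than $d$ nonzero constraints almost surely leave $J_n<0$. By Markov's inequality, $N_k(d,\varepsilon,\beta)\ge d/(8\varepsilon)$ for every $k$, provided $\varepsilon\le1/2$ and $\beta<3/4$. In this range the last bound of Theorem 5.1 (ii) is optimal up to its squared logarithm. We do not know whether that factor can be removed. Nor have we determined the exact exponent of $d$ for a given $k\ge3$.

## References

[1] N. Alon, O. Goldreich and Y. Mansour, *Almost k-wise independence versus k-wise independence*, Inform. Process. Lett. **88** (2003), 107–110.

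[2] Z. D. Bai and Y. Q. Yin, *Convergence to the semicircle law*, Ann. Probab. **16** (1988), 863–875.

[3] A. S. Bandeira, D. Kunisky and A. S. Wein, *Computational hardness of certifying bounds on constrained PCA problems*, in Innovations in Theoretical Computer Science, 2020.

[4] G. Calafiore and M. C. Campi, *Uncertain convex programs: randomized solutions and confidence levels*, Math. Program. **102** (2005), 25–46.

[5] M. C. Campi and S. Garatti, *The exact feasibility of randomized solutions of uncertain convex programs*, SIAM J. Optim. **19** (2008), 1211–1230.

[6] C. Carlet, P. Charpin and V. Zinoviev, *Codes, bent functions and permutations suitable for DES-like cryptosystems*, Des. Codes Cryptogr. **15** (1998), 125–156.

[7] C. Castaing and M. Valadier, *Convex Analysis and Measurable Multifunctions*, Lecture Notes in Math. 580, Springer, Berlin, 1977.

[8] Z. Chen, Y. Liang and X. Wang, *Uniform convergence and optimal agnostic learning under Dobrushin dependence*, arXiv:2612.24970 (2026).

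[9] B. Collins and P. Śniady, *Integration with respect to the Haar measure on unitary, orthogonal and symplectic group*, Comm. Math. Phys. **264** (2006), 773–795.

[10] K. R. Davidson and S. J. Szarek, *Local operator theory, random matrices and Banach spaces*, in Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, 2001, pp. 317–366.

[11] I. Diakonikolas, D. M. Kane and C. Tzamos, *Forster decomposition and learning halfspaces with noise*, in Advances in Neural Information Processing Systems 34, 2021.

[12] M. L. Eaton, *Group Invariance Applications in Statistics*, Institute of Mathematical Statistics, Hayward, 1989.

[13] J. Forster, *A linear lower bound on the unbounded error probabilistic communication complexity*, J. Comput. System Sci. **65** (2002), 612–625.

[14] M. T. Goodrich and E. A. Ramos, *Bounded-independence derandomization of geometric partitioning with applications to parallel fixed-dimensional linear programming*, Discrete Comput. Geom. **18** (1997), 397–420.

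[15] D. Gross, *Recovering low-rank matrices from few coefficients in any basis*, IEEE Trans. Inform. Theory **57** (2011), 1548–1566.

[16] S. Hayakawa, T. Lyons and H. Oberhauser, *Estimating the probability that a given vector is in the convex hull of a random sample*, Probab. Theory Related Fields **185** (2023), 705–746.

[17] C. Hess, R. Seri and C. Choirat, *Essential intersection and approximation results for robust optimization*, J. Nonlinear Convex Anal. **15** (2014).

[18] F. Lauer, *Uniform risk bounds for learning with dependent data sequences*, arXiv:2303.11650 (2023).

[19] P. Mohajerin Esfahani, T. Sutter and J. Lygeros, *Performance bounds for the scenario approach and an extension to a class of non-convex programs*, IEEE Trans. Automat. Control **60** (2015), 46–58.

[20] K. Mulmuley, *Randomized geometric algorithms and pseudorandom generators*, Algorithmica **16** (1996), 450–463.

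[21] R. Rado, *A theorem on general measure*, J. London Math. Soc. **21** (1946), 291–300.

[22] K. Suzuki, *Bounded independence for the inverse star discrepancy*, arXiv:2608.15865 (2026).

[23] M. Tancer, *Non-representability of finite projective planes by convex sets*, Proc. Amer. Math. Soc. **138** (2010), 3285–3291.

[24] D. E. Tyler, *A distribution-free M-estimator of multivariate scatter*, Ann. Statist. **15** (1987), 234–251.
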